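\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\RR{\mathbb{R}}
\def\tH{\tilde H}
\def\tr{\operatorname{tr}}

\title{Over-Smoothing Frequency by Frequency: Optimal Decay Rates and Approximation Bounds for Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Li, Li, Feng and Zhou showed that a depth-$K$ ReLU Graph Convolutional Network (GCN) with weights of Frobenius norm at most one has high-frequency energy $O(\mu^{2K})$, where $\mu$ is the second largest eigenvalue modulus of the filter. They deduced a lower bound of approximation in terms of moduli of smoothness. We determine how far both results can be improved. For a filter with nonnegative entries, the energy at the eigenvalue $\mu_i$ is at most of order
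$\max\{|\mu_i|,\mu/\sqrt{1+\mu^2}\}^{2K}$.
For the standard GCN filter, this order is attained at every frequency, on every connected graph with generic edge weights. We then remove the spectral gap from the approximation bound. The best graph-independent constant in its remainder of order $r$ is asymptotic to $(r/(eK))^{r/2}$ for nonnegative filters. Its exact order becomes $K^{-1/2}$ for every $r$ if we allow either negative filter entries or weights of spectral norm one. It does not decay if we allow both.
\end{abstract}

\section{Introduction}

A Graph Convolutional Network (GCN) \cite{KW} alternates three operations: a graph filter, a linear mixing of channels and a pointwise activation. The filter is usually low-pass, so deep networks tend to lose the oscillating part of their input. This effect is known as over-smoothing.

Li et al.\ \cite{LHW} traced the effect to Laplacian smoothing. Oono and Suzuki \cite{OS} proved that a ReLU layer multiplies the distance to the lowest-frequency subspace by at most $\mu\|W\|_2$, where $W$ is the weight matrix and $\mu$ is the largest modulus of the remaining eigenvalues of the filter. Cai and Wang \cite{CW} gave an analogue for the Dirichlet energy, and higher-order energies are considered in \cite{Beyond}. Roth and Liebig \cite{RL} connected over-smoothing with rank collapse. Zhang et al.\ \cite{ZDHT} proved collapse of the numerical rank for random linear networks and for nonlinear networks with nonnegative weights.

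Yang et al.\ \cite{Y} brought approximation theory to the subject, using the graph moduli of smoothness of Huang et al.\ \cite{Huang}. Assuming $\|W\|_F\le1$ in each of $K$ layers, they bounded the high-frequency energy by $\mu^{2K}$. They then bounded the error of approximating a target from below by its modulus of order $r$, minus a remainder proportional to $\mu^K$.

The bounds of \cite{OS,CW,Y} give every frequency the rate of the slowest one. On a cycle with $N$ vertices, for example, they show no appreciable decay until $K$ is of order $N^2$. In a linear network, the energy at an eigenvalue $\mu_i$ is at most $\mu_i^{2K}$, which is usually far smaller. ReLU, however, moves energy between frequencies. In this paper we determine how much it can move. Our contributions are as follows.

\begin{itemize}
\item \textbf{The rate at each frequency.} For filters with nonnegative entries, the energy at $\mu_i$ is at most of order $\max\{|\mu_i|,\kappa\}^{2K}$, where $\kappa=\mu/\sqrt{1+\mu^2}$ (Theorem~\ref{thm:upper}). Generically this order is exact for every $i$ (Theorem~\ref{thm:exact}). Since $\kappa<1/\sqrt2$, a fixed band of high frequencies decays exponentially at a rate independent of the graph.
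\item \textbf{Smoothing without a gap or positivity.} For every symmetric filter of norm at most one, the Dirichlet energy of the output is at most $2/K$ (Theorem~\ref{thm:gapfree}). No nonnegative eigenvector is needed, and the order $1/K$ is optimal.
\item \textbf{The optimal lower bound of approximation.} The best graph-independent replacement for the factor $\mu^K$ in \cite[Theorem 4]{Y} is given by the following table, for every $r\ge1$ (Theorems~\ref{thm:bern} and~\ref{thm:approx}).
\end{itemize}

\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\|W\|_F\le1$ & $\|W\|_2\le1$\\
\midrule
filters with nonnegative entries & $(1+o(1))\,(r/(eK))^{r/2}$ & $\Theta(K^{-1/2})$\\
filters with entries of any sign & $\Theta(K^{-1/2})$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{center}

Two earlier ideas lie behind these results. The first is that Frobenius constraints push deep networks towards layers of rank one; see Golowich et al.\ \cite{GRS} and Timor et al.\ \cite{TVS}. The second is due to Wen and Jacot \cite{WJ}. In a convolutional network with pooling, they carry a set of frequencies through a layer at a squared weight cost equal to the sum of the inverse squared pooling responses. Our number $\kappa^{-2}=1+\mu^{-2}$ is this cost for two frequencies, and the construction in Theorem~\ref{thm:exact} starts from that idea. Their converse bounds concern the Jacobian of the network. Ours concern the output for one arbitrary input and rest on two new monotone quantities (Lemmas~\ref{lem:psi} and~\ref{lem:U}).

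Section~\ref{sec:pre} fixes notation. Section~\ref{sec:freq} finds the rate at each frequency, and Section~\ref{sec:gap} treats general symmetric filters. Section~\ref{sec:approx} derives the approximation bounds, Section~\ref{sec:ex} gives the extremal examples, and Section~\ref{sec:concl} concludes.

\section{Notations and Preliminaries}\label{sec:pre}

We write $X\ge0$ if all entries of $X$ are nonnegative, and $\preceq$ for the positive semi-definite order. Vector norms are Euclidean. The two largest singular values of $X$ are $s_1(X)=\|X\|_2$ and $s_2(X)$, with $s_2(X)=0$ if $X$ has one column. We use two standard facts. A symmetric matrix $G\ge0$ has a unit eigenvector $p\ge0$ for its largest eigenvalue (Perron--Frobenius). Also, $s_1(XY)s_2(XY)\le s_1(X)s_2(X)s_1(Y)s_2(Y)$ (Horn's inequality \cite[Theorem 3.3.4]{HJ}).

\subsection{Filters and Networks}

A filter on $N\ge2$ vertices is a symmetric matrix $H\in\RR^{N\times N}$. Its orthonormal eigenvectors are $h_1,\dots,h_N$, with eigenvalues $\mu_1,\dots,\mu_N$. We call $H$ \emph{admissible} if $\mu_1=1$, all entries of $h_1$ are positive, and
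\[
1>\mu:=|\mu_2|\ge\dots\ge|\mu_N|.
\]
Admissible filters satisfy the hypotheses of \cite[Theorems 3 and 4]{Y}. For a connected graph with weighted adjacency matrix $A$ and degree matrix $D$, the filters
\[
H_{gcn}=(D+I)^{-1/2}(A+I)(D+I)^{-1/2},\qquad
H_{sym}=(1-\alpha)I+\alpha D^{-1/2}AD^{-1/2}
\]
with $0<\alpha<1$ are admissible and have nonnegative entries. Low-pass polynomials of higher degree in a Laplacian may have negative entries.

With $\sigma(x)=\max\{x,0\}$ acting entrywise, the network is
\begin{equation}\label{eq:gcn}
F^{(k)}=\sigma\big(HF^{(k-1)}W^{(k-1)}\big)\in\RR^{N\times m_k},\qquad k=1,\dots,K.
\end{equation}
The widths $m_k$ and the signs of the input and the weights are arbitrary. We consider two constraints:
\[
\text{(F)}\quad\|W^{(k)}\|_F\le1\ \text{ for all }k,\qquad\qquad
\text{(S)}\quad\|W^{(k)}\|_2\le1\ \text{ for all }k.
\]
Condition (F) is the one used in \cite{Y}, and it implies (S). By homogeneity, our upper bounds extend to arbitrary weights after multiplying $\|F^{(0)}\|_F$ by the product of the corresponding weight norms.

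\subsection{Energies and Moduli of Smoothness}

The energy of $F$ at the $i$-th frequency and its energy in a band are
\[
E_i(F)=\|F^\top h_i\|^2,\qquad E_{\le\nu}(F)=\sum_{i:\,|\mu_i|\le\nu}E_i(F).
\]
For $\|H\|_2\le1$ we measure smoothness with the high-pass filter $\tH=I-H^2$. This is one of the choices allowed in \cite{Y}, and it is comparable to the Laplacian $I-H$ when the spectrum of $H$ stays away from $-1$. The associated Dirichlet energy is
\[
\mathcal E(F)=\|\tH^{1/2}F\|_F^2=\|F\|_F^2-\|HF\|_F^2 .
\]
For an integer $r\ge1$, $t>0$ and $F=(f_1,\dots,f_m)$, the moduli of smoothness are
\[
\omega_r(f,t)=\sup_{|s|\le t}\big\|(e^{is\sqrt{\tH}}-I)^rf\big\|,\qquad
\mathcal W_r(F,t)=\sum_{j=1}^m\omega_r(f_j,t).
\]
For admissible filters under (F), Theorem 3 of \cite{Y} states that
\begin{equation}\label{eq:Y3}
\sum_{i\ge2}E_i(F^{(K)})\le\mu^{2K}\|F^{(0)}\|_F^2 .
\end{equation}
Theorem 4 of \cite{Y} states that, for every target $F\in\RR^{N\times m}$ with $m=m_K$ and every $t>0$,
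\begin{equation}\label{eq:Y4}
\|F-F^{(K)}\|_F\ge2^{-r}m^{-1/2}\,\mathcal W_r(F,t)-(t/2)^r\,B\,\|F^{(0)}\|_F
\end{equation}
holds with $B=\|\tH\|_2^{r/2}\mu^K$.

\section{The decay rate at each frequency}\label{sec:freq}

We prepare the first theorem with three lemmas. The first is the classical Markov property of Dirichlet forms. The ReLU estimates of \cite{CW,Y} are special cases of it.

\begin{lemma}\label{lem:markov}
If $Q$ is positive semi-definite with nonpositive off-diagonal entries, then $\sigma(f)^\top Q\sigma(f)\le f^\top Qf$ for all $f\in\RR^N$.
\end{lemma}

\begin{proof}
The vectors $g=\sigma(f)$ and $g'=\sigma(-f)$ are nonnegative with disjoint supports, so $g^\top Qg'\le0$. Expand $f^\top Qf$ with $f=g-g'$.
\end{proof}

In the next two lemmas, $H\ge0$ is admissible and we consider one layer
\[
F'=\sigma(HFW),\qquad F\ge0,\qquad\|W\|_F\le1 .
\]
Let $v\ge0$ be a unit eigenvector for the largest eigenvalue of $F^\top F$, and put
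\[
\eta=\|(I-vv^\top)W\|_F\in[0,1].
\]
The layer acts linearly up to an error controlled by $s_2(F)$.

\begin{lemma}\label{lem:step}
We have $s_1(F')\le s_1(F)$ and $s_2(F')\le\eta\,s_2(F)$. For every $P\in\RR^{N\times N}$,
\begin{equation}\label{eq:step}
\|PF'\|_F\le\sqrt{1-\eta^2}\,\|PHF\|_F+\|P\|_2\,s_2(F).
\end{equation}
\end{lemma}

\begin{proof}
First, $s_1(F')\le\|HFW\|_F\le s_1(F)$. Next,
\[
HFW=(HFv)(v^\top W)+HF(I-vv^\top)W,
\]
and the last term has Frobenius norm at most $\eta\,s_2(F)$. Since $HFv\ge0$ and $\sigma$ is $1$-Lipschitz,
\[
F'=(HFv)\,\sigma(v^\top W)+Z,\qquad\|Z\|_F\le\eta\,s_2(F).
\]
The first summand has rank at most one, which gives the bound on $s_2(F')$. Finally, $\|v^\top W\|^2=\|W\|_F^2-\eta^2\le1-\eta^2$, which gives \eqref{eq:step}.
\end{proof}

We now need the sharp decay rate of $s_2$. Fix $\rho\in(0,1]$ with $\rho\ge\mu$, and set
\[
\kappa_\rho=\frac{\rho}{\sqrt{1+\rho^2}},\qquad\theta=\kappa_\rho^2\in(0,1/2].
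\]
Let $G\ne0$ be a positive semi-definite $N\times N$ matrix with $G\ge0$. Let $\alpha\ge\beta$ be its two largest eigenvalues, and let $p\ge0$ be a unit eigenvector for $\alpha$. Define
\[
\Gamma(G)=\beta I+(\alpha-\beta)pp^\top,\qquad a(G)=h_1^\top\Gamma(G)h_1,\qquad b(G)=\frac{\alpha\beta}{a(G)},
\]
\[
\Psi(G)=a(G)^\theta\,b(G)^{1-\theta},
\]
and put $\Psi(0)=0$. These quantities do not depend on the choice of $p$, and $a(G)>0$ because $h_1$ is positive. We have $G\preceq\Gamma(G)$ and $\Gamma(G)\ge0$. Both $a(G)$ and $b(G)$ lie in $[\beta,\alpha]$, so
\begin{equation}\label{eq:sandwich}
s_2(F)^2\le\Psi(FF^\top)\le s_1(F)^2\qquad(F\ge0).
\end{equation}

\begin{lemma}\label{lem:psi}
$\Psi(F'F'^\top)\le\min\{\kappa_\rho^2,\eta^{2\theta}\}\,\Psi(FF^\top)$.
\end{lemma}

\begin{proof}
Put $G_0=FF^\top$, $G_1=H\Gamma(G_0)H$ and $G_2=F'F'^\top$. These matrices are positive semi-definite and have nonnegative entries. A subscript $j$ will indicate a quantity associated with $G_j$. Note that
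\begin{equation}\label{eq:dom}
(HF)(HF)^\top\preceq G_1\preceq\Gamma_1 .
\end{equation}
We may assume that $F'$ has rank at least two, since otherwise $\Psi_2=0$. Then $HF$ also has rank at least two. Indeed, a nonnegative matrix of smaller rank has the form $uc^\top$ with $u\ge0$, and $\sigma(uc^\top W)=u\,\sigma(c^\top W)$. Hence $\beta_0,\beta_1,\beta_2>0$.

\emph{Step 1: the filter.} Horn's inequality gives $\alpha_1\beta_1\le\rho^2\alpha_0\beta_0$. Since $Hh_1=h_1$, we also have $a_1\ge h_1^\top G_1h_1=a_0$. As $\Psi=(\alpha\beta)^{1-\theta}a^{2\theta-1}$ and $2\theta\le1$, it follows that
\begin{equation}\label{eq:filter}
b_1\le b_0,\qquad\Psi_1\le\rho^{2(1-\theta)}\Psi_0 .
\end{equation}

\emph{Step 2: the weights and the activation.} We claim that
\begin{equation}\label{eq:budget}
\frac{a_2}{a_1}+\frac{b_2}{b_1}\le1 .
\end{equation}
The matrix $\Gamma_1^{-1}=\beta_1^{-1}I-(\beta_1^{-1}-\alpha_1^{-1})p_1p_1^\top$ satisfies the hypotheses of Lemma~\ref{lem:markov}. Applying that lemma to each column and then using \eqref{eq:dom}, we get
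\[
\tr(\Gamma_1^{-1}G_2)\le\|\Gamma_1^{-1/2}HFW\|_F^2\le\|W\|_F^2\le1 .
\]
Let $\psi\in[0,\pi/2]$ be the angle between $p_1$ and $p_2$. Let $q\perp p_2$ be a unit eigenvector of $G_2$ for $\beta_2$. Then $\langle q,p_1\rangle^2\le\sin^2\psi$ and $\alpha_2p_2p_2^\top+\beta_2qq^\top\preceq G_2$. Therefore
\[
1\ge\tr(\Gamma_1^{-1}G_2)\ge T(\psi):=\frac{\alpha_2}{\alpha_1}+\frac{\beta_2}{\beta_1}
+(\alpha_2-\beta_2)\Big(\frac1{\beta_1}-\frac1{\alpha_1}\Big)\sin^2\psi .
\]
Let $\phi_j$ be the angle between $p_j$ and $h_1$. The triangle inequality for angles gives $|\phi_1-\phi_2|\le\psi$, so $T(\phi_1-\phi_2)\le1$.

This reduces the claim to the plane. For $j=1,2$, put
\[
M_j=\beta_jI_2+(\alpha_j-\beta_j)u_ju_j^\top,\qquad u_j=(\cos\phi_j,\sin\phi_j)^\top .
\]
Then $\tr(M_1^{-1}M_2)=T(\phi_1-\phi_2)$. The upper left entry of $M_j$ is $a_j$, and its determinant is $a_jb_j$. Thus $M_j=C_jC_j^\top$, where $C_j$ is lower triangular with diagonal $(\sqrt{a_j},\sqrt{b_j})$. Keeping only the diagonal entries of $C_1^{-1}C_2$, we obtain
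\[
\frac{a_2}{a_1}+\frac{b_2}{b_1}\le\|C_1^{-1}C_2\|_F^2=\tr(M_1^{-1}M_2)\le1 .
\]

\emph{Step 3: conclusion.} The maximum of $x^\theta y^{1-\theta}$ over $x,y\ge0$ with $x+y\le1$ is $\theta^\theta(1-\theta)^{1-\theta}$. Since $\rho^2=\theta/(1-\theta)$, inequalities \eqref{eq:filter} and \eqref{eq:budget} give
\[
\Psi_2\le\theta^\theta(1-\theta)^{1-\theta}\rho^{2(1-\theta)}\Psi_0=\theta\,\Psi_0=\kappa_\rho^2\,\Psi_0 .
\]
They also give $b_2\le b_0$, while Lemma~\ref{lem:step} gives $\alpha_2\beta_2\le\eta^2\alpha_0\beta_0$. Writing $\Psi=(\alpha\beta)^\theta b^{1-2\theta}$, we conclude that $\Psi_2\le\eta^{2\theta}\Psi_0$.
\end{proof}

All features from the first layer on are nonnegative. So for $H\ge0$ admissible and under (F), Lemma~\ref{lem:psi} and \eqref{eq:sandwich} give
\begin{equation}\label{eq:s2}
s_2(F^{(k)})\le\kappa_\rho^{\,k-1}\|F^{(0)}\|_F,\qquad k\ge1 .
\end{equation}

\begin{theorem}\label{thm:upper}
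For every $\rho\in(0,1]$ there is a constant $C_\rho$ with the following property. If $H\ge0$ is admissible with $\mu\le\rho$ and (F) holds, then for all $\nu\in[0,1]$ and $K\ge1$,
\[
E_{\le\nu}(F^{(K)})^{1/2}\le C_\rho\,\max\{\nu,\kappa_\rho\}^{K}\,\|F^{(0)}\|_F .
\]
In particular, $E_{\le\nu}(F^{(K)})\le C_1^2\max\{\nu^2,1/2\}^K\|F^{(0)}\|_F^2$ with an absolute constant $C_1$.
\end{theorem}

\begin{proof}
Assume $\|F^{(0)}\|_F=1$. For $k\ge1$ put
\[
x_k=E_{\le\nu}(F^{(k)})^{1/2},\qquad y_k=\Psi\big(F^{(k)}F^{(k)\top}\big)^{1/2},
\]
so that $x_1,y_1\le1$. Let $\eta_k$ be the value of $\eta$ for the layer from $F^{(k)}$ to $F^{(k+1)}$, and let $\tau_k=(1-\eta_k^2)^{1/2}$. Apply \eqref{eq:step} with $P$ the orthogonal projection onto the band $|\mu_i|\le\nu$. This gives $x_{k+1}\le\tau_k\nu x_k+y_k$, and hence
\begin{equation}\label{eq:unroll}
x_K\le\nu^{K-1}+\sum_{k=1}^{K-1}y_k\,\nu^{K-1-k}\prod_{l=k+1}^{K-1}\tau_l .
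\end{equation}
Let $\eta_*=(\kappa_\rho/2)^{1/\theta}$ and $\tau_*=(1-\eta_*^2)^{1/2}<1$. Split $\{1,\dots,K-1\}$ into $J=\{k:\eta_k\le\eta_*\}$ and its complement $J'$. By Lemma~\ref{lem:psi}, $y_{k+1}\le\kappa_\rho y_k$ for all $k$, and $y_{k+1}\le\kappa_\rho y_k/2$ for $k\in J$. For $k\in J'$ we have $\tau_k\le\tau_*$.

With $\lambda=\max\{\nu,\kappa_\rho\}$, the $k$-th term of the sum in \eqref{eq:unroll} is therefore at most
\[
\lambda^{K-2}\;2^{-\#\{l\in J:\,l<k\}}\;\tau_*^{\#\{l\in J':\,l>k\}} .
\]
The terms with $k\in J$ sum to at most $2\lambda^{K-2}$. Those with $k\in J'$ sum to at most $\lambda^{K-2}/(1-\tau_*)$. The theorem follows with $C_\rho=\kappa_\rho^{-2}\big(3+(1-\tau_*)^{-1}\big)$.
\end{proof}

We next show that nothing better is true. For a partition $\pi$ of the vertices, let $V_\pi$ be the space of signals $f$ such that the entrywise quotient $f/h_1$ is constant on each cell. Call $H$ \emph{lumpable} if $HV_\pi\subseteq V_\pi$ for some partition with at least $2$ and at most $N-1$ cells.

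\begin{theorem}\label{thm:exact}
Let $H\ge0$ be admissible and not lumpable, with $\mu>0$. There are $c,C>0$, depending only on $H$, such that for all $i\ge2$ and $K\ge N$,
\[
c\,\max\Big\{\mu_i^2,\frac{\mu^2}{1+\mu^2}\Big\}^{K}\le\sup E_i(F^{(K)})\le
C\,\max\Big\{\mu_i^2,\frac{\mu^2}{1+\mu^2}\Big\}^{K}.
\]
The supremum is over all networks satisfying (F) and all inputs with $\|F^{(0)}\|_F\le1$. Under (S), the supremum lies between $c\mu^{2K}$ and $\mu^{2K}$ for every $i\ge2$.

Moreover, on any connected graph, $H_{gcn}$ is not lumpable for almost every choice of positive edge weights.
\end{theorem}

\begin{proof}
The upper bound under (F) is Theorem~\ref{thm:upper} with $\rho=\mu$ and $\nu=|\mu_i|$. Under (S) it is the bound of \cite{OS}, which follows from Lemma~\ref{lem:markov} with $Q=I-h_1h_1^\top$.

Let $\delta$ be the smallest entry of $h_1$. With one channel, all weights equal to $1$ and input $(h_1+\delta h_i)/\sqrt2$, all pre-activations are nonnegative. Thus $E_i(F^{(K)})=\delta^2\mu_i^{2K}/2$.

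For the remaining lower bounds, we first carry $h_1$ and $h_2$ in two channels. Put
\[
X=\tfrac12\big(h_1+\delta h_2,\ h_1-\delta h_2\big),\qquad
O=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
W=\gamma\,O\begin{pmatrix}1&0\\0&1/\mu_2\end{pmatrix}O .
\]
Then $X\ge0$, $\|X\|_F\le1$ and $HXW=\gamma X$. The matrix $W$ satisfies (F) for $\gamma=\kappa_\mu$ and (S) for $\gamma=\mu$.

We then use a bounded number of layers to reach all frequencies. Let
\[
V_0=\operatorname{span}\{h_1,h_2\},\qquad V_{n+1}=\operatorname{span}\{\sigma(Hf):f\in V_n\}.
\]
The identity $g=\sigma(g)-\sigma(-g)$ shows that $V_{n+1}\supseteq HV_n$. In particular $V_1\supseteq V_0$, so by induction the spaces increase. They stabilize at a space $V=V_n$ with $n\le N$, and $HV\subseteq V$.

Put two vertices in the same cell of $\pi$ if $g/h_1$ takes equal values on them for all $g\in HV$. Then $V\subseteq V_\pi$. For a generic $g\in HV$, the quotient $g/h_1$ takes different values on different cells, so the signals $\sigma(g-sh_1)$, $s\in\RR$, span $V_\pi$. They lie in $V$ because $h_1\in HV$. Hence $V=V_\pi$. Since $\dim V\ge2$ and $H$ is not lumpable, $V=\RR^N$.

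Consequently, a fixed network of depth $n$ maps $X$ to a matrix $Y$ whose columns span $\RR^N$. To build it, choose the weights so that the columns of layer $k$ span $V_k$, and scale them to satisfy (F). Then $E_i(Y)>0$ for all $i$. Placing $K-n$ layers with weight $W$ in front of this network gives $F^{(K)}=\gamma^{K-n}Y$. This proves the lower bounds.

For the last statement, note that $H_{gcn}$ acts on $f/h_1$ as $T=(D+I)^{-1}(A+I)$. Fix a partition with between $2$ and $N-1$ cells, and a cell $S$ with at least two vertices. By connectivity, some $u\in S$ has an edge $e$ leaving $S$. Take $u'\in S\setminus\{u\}$. Invariance of $V_\pi$ requires
\[
(T\mathbf 1_{S^c})(u)=(T\mathbf 1_{S^c})(u').
\]
The left side is strictly increasing in the weight of $e$, and the right side does not depend on that weight. So equality holds only on a null set of weights. There are finitely many partitions, which completes the proof.
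\end{proof}

\noindent{\bf Remark 1:} Without the activation, the supremum in Theorem~\ref{thm:exact} equals $\mu_i^{2K}$. Under (F), ReLU thus leaves the worst-case rate unchanged when $|\mu_i|\ge\kappa_\mu$, and raises all other rates to the common floor $\kappa_\mu^{2K}$. The rate in \eqref{eq:Y3} is attained only at the frequencies with $|\mu_i|=\mu$.

\section{Smoothing without a spectral gap}\label{sec:gap}

We now allow any symmetric $H$ with $\|H\|_2\le1$. The Dirichlet energy is then no longer monotone: one layer can raise it from nearly zero to a constant (Section~\ref{ex:three}). For $F\ge0$ we replace it by
\[
U(F)=\|F\|_F^2-\max\big\{\|\sigma(\varepsilon HFv)\|^2:\ \varepsilon=\pm1,\ v\ge0,\ \|v\|=1\big\}.
\]
This is the least energy lost by passing $F$ through one neuron whose weights form a unit vector of constant sign.

\begin{lemma}\label{lem:U}
Let $F\ge0$, $\|W\|_F\le1$ and $F'=\sigma(HFW)$. Then
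\[
\mathcal E(F)\le U(F),\qquad U(F')\le U(F),\qquad U(F)\le2\big(\|F\|_F^2-\|F'\|_F^2\big).
\]
\end{lemma}

\begin{proof}
The first inequality follows from $\|\sigma(\varepsilon HFv)\|\le\|HF\|_F$.

\emph{The second inequality.} Let $(\varepsilon,v)$ attain the maximum in $U(F)$. Replacing $(H,W)$ by $(-H,-W)$ changes neither $F'$ nor $U$, so we may assume $\varepsilon=1$. Put
\[
f=Fv\ge0,\qquad R=F(I-vv^\top),\qquad\ell=\big(\|f\|^2-\|\sigma(Hf)\|^2\big)^{1/2}.
\]
Then $U(F)=\|R\|_F^2+\ell^2$, and $\|\sigma(-Hf)\|\le\ell$ because $\|Hf\|\le\|f\|$. For the $j$-th column $w_j$ of $W$, let
\[
\xi_j=\langle v,w_j\rangle,\qquad c_j=\sigma(\xi_j),\qquad z_j=HRw_j .
\]
The $j$-th column of $F'$ is $g_j=\sigma(\xi_jHf+z_j)$, and $\|z_j\|^2\le\|R\|_F^2(\|w_j\|^2-\xi_j^2)$. We claim that
\begin{equation}\label{eq:column}
\|g_j\|^2-2c_j\langle Hf,g_j\rangle+c_j^2\|f\|^2\le\|w_j\|^2\,U(F).
\end{equation}
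If $\xi_j<0$, the left side is $\|g_j\|^2\le(|\xi_j|\ell+\|z_j\|)^2$, and the Cauchy--Schwarz inequality gives \eqref{eq:column}. If $\xi_j\ge0$, we use the scalar inequality
\[
\sigma(x+y)^2-2x\,\sigma(x+y)+\sigma(x)^2\le y^2 .
\]
For $x+y>0$ its left side equals $y^2-x^2+\sigma(x)^2$, and for $x+y\le0$ it holds because $\sigma(x)\le|y|$. Apply it entrywise with $x=\xi_jHf$ and $y=z_j$. The left side of \eqref{eq:column} is then at most $\|z_j\|^2+\xi_j^2\ell^2$, which proves the claim.

Write $c=(c_j)_j=\|c\|v'$ with a unit vector $v'\ge0$. Summing \eqref{eq:column} and using the symmetry of $H$, we get
\[
\|F'\|_F^2-2\|c\|\langle f,HF'v'\rangle+\|c\|^2\|f\|^2\le U(F).
\]
Since $f\ge0$,
\[
2\|c\|\langle f,HF'v'\rangle\le2\|c\|\langle f,\sigma(HF'v')\rangle\le\|c\|^2\|f\|^2+\|\sigma(HF'v')\|^2 .
\]
Hence $U(F')\le\|F'\|_F^2-\|\sigma(HF'v')\|^2\le U(F)$.

\emph{The third inequality.} Let $\Delta=\|F\|_F^2-\|F'\|_F^2\ge0$. By homogeneity and $\sum_j\|w_j\|^2\le1$, some unit vector $w$ satisfies $\|F'\|_F\le\|\sigma(HFw)\|$. If $w\ge0$ or $w\le0$, then $U(F)\le\Delta$.

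Otherwise write $w=xu-yu'$, where $u,u'\ge0$ are unit vectors with disjoint supports, $x,y>0$ and $x^2+y^2=1$. Replacing $(H,w)$ by $(-H,-w)$ if necessary, assume $\|Fu\|\ge\|Fu'\|$. Since $\langle Fu,Fu'\rangle\ge0$,
\[
\|F'\|_F^2\le\|Fw\|^2\le\|Fu\|^2\le\|F\|_F^2-\|Fu'\|^2,
\]
so $\|Fu'\|^2\le\Delta$. On the other hand,
\[
\|F'\|_F^2\le\big(x\|\sigma(HFu)\|+y\|Fu'\|\big)^2\le\|\sigma(HFu)\|^2+\Delta .
\]
Therefore $U(F)\le\|F\|_F^2-\|\sigma(HFu)\|^2\le2\Delta$.
\end{proof}

\begin{theorem}\label{thm:gapfree}
Let $H$ be symmetric with $\|H\|_2\le1$, and let $K\ge1$.
\begin{itemize}
\item[(a)] Under (F), $\ \mathcal E(F^{(K)})\le2\|F^{(0)}\|_F^2/K$.
\item[(b)] Under (S), if $H\ge0$, then $\ \mathcal E(F^{(K)})\le\|F^{(0)}\|_F^2/(K+1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Append a layer with zero weights, so that $F^{(K+1)}=0$. For (a), Lemma~\ref{lem:U} gives
\[
K\,\mathcal E(F^{(K)})\le\sum_{k=1}^KU(F^{(k)})\le2\sum_{k=1}^K\big(\|F^{(k)}\|_F^2-\|F^{(k+1)}\|_F^2\big)\le2\|F^{(0)}\|_F^2 .
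\]
For (b), Lemma~\ref{lem:markov} applies to $Q=\tH$, so $\mathcal E(F^{(k)})$ is nonincreasing in $k$. Also, $\mathcal E(F^{(k)})\le\|F^{(k)}\|_F^2-\|F^{(k+1)}\|_F^2$. Sum over $k=0,\dots,K$.
\end{proof}

\noindent{\bf Remark 2:} Deducing a $1/K$ rate from a monotone summable sequence is standard for fixed-point iterations \cite{DY}. Part (b) only combines this device with the monotonicity argument of \cite{CW}. The new ingredient in part (a) is the quantity $U$, which remains monotone although the filter is signed and the weights change from layer to layer.

\section{Optimal lower bounds of approximation by GCNs}\label{sec:approx}

Given a class of filters and a weight constraint, define the Bernstein constant
\[
B_r(K)=\sup\|\tH^{r/2}F^{(K)}\|_F .
\]
The supremum is over all $N$, all filters in the class, all depth-$K$ networks obeying the constraint, and all inputs with $\|F^{(0)}\|_F\le1$.

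\begin{theorem}\label{thm:bern}
Let $r\ge1$ be an integer.
\begin{itemize}
\item[(i)] For admissible $H\ge0$ under (F), $\ B_r(K)=(1+o(1))\big(\frac r{eK}\big)^{r/2}$ as $K\to\infty$.
\item[(ii)] For all admissible $H$ under (F), $\ \frac1{e(2K+1)}\le B_r(K)^2\le\frac2K$.
\item[(iii)] For admissible $H\ge0$ under (S), $\ \frac1{16e(K+1)}\le B_r(K)^2\le\frac1{K+1}$.
\item[(iv)] For all admissible $H$ under (S), $\ \frac1{32}\le B_r(K)^2\le1$.
\end{itemize}
\end{theorem}

\begin{proof}
The four lower bounds are proved in Section~\ref{sec:ex}. Since $\tH^r\preceq\tH\preceq I$, the upper bounds in (ii) and (iii) follow from Theorem~\ref{thm:gapfree}, and the one in (iv) follows from $\|F^{(K)}\|_F\le1$.

For (i), let $1\le n<K$. Apply \eqref{eq:step} to the layer from $F^{(k)}$ to $F^{(k+1)}$ with $P=\tH^{r/2}H^{K-1-k}$, for $k=n,\dots,K-1$. Together with \eqref{eq:s2} for $\rho=1$, this gives
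\[
\|\tH^{r/2}F^{(K)}\|_F\le\|\tH^{r/2}H^{K-n}\|_2+\sum_{k\ge n}2^{-(k-1)/2}
\le\Big(\frac r{e(K-n)}\Big)^{r/2}+5\cdot2^{-n/2}.
\]
Here we used $x^r(1-x)^j\le x^re^{-jx}\le(r/(ej))^r$ for $x\in[0,1]$. Now take $n=\lceil\sqrt K\rceil$.
\end{proof}

These constants determine exactly how far \eqref{eq:Y4} can be improved uniformly in the graph.

\begin{theorem}[Optimal remainder]\label{thm:approx}
Fix $r$, $K$, a number $B\ge0$ and one of the four classes in Theorem~\ref{thm:bern}. Inequality \eqref{eq:Y4} holds for all networks in the class, all inputs, all targets and all $t>0$ if and only if $B\ge B_r(K)$.
\end{theorem}

\begin{proof}
Let $g_1,\dots,g_m$ be the columns of $F^{(K)}$. Sufficiency follows the $K$-functional argument of \cite{Y}. Since $|e^{ix}-1|\le\min\{2,|x|\}$,
\[
\omega_r(f_j,t)\le2^r\|f_j-g_j\|+t^r\|\tH^{r/2}g_j\| .
\]
Summing over $j$ and applying the Cauchy--Schwarz inequality gives
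\[
m^{-1/2}\,\mathcal W_r(F,t)\le2^r\|F-F^{(K)}\|_F+t^rB_r(K)\|F^{(0)}\|_F .
\]

For necessity, take any network in the class with $\|F^{(0)}\|_F\le1$. In its last weight matrix $W$, replace each column $w_j$ by $n_j\ge1$ copies of $w_j/\sqrt{n_j}$. This preserves $WW^\top$ and hence both weight norms. Apply \eqref{eq:Y4} with the target equal to the new output, divide by $(t/2)^r$, and let $t\to0$. Since $t^{-r}\omega_r(g,t)\to\|\tH^{r/2}g\|$, we obtain
\[
B\ge\Big(\sum_jn_j\Big)^{-1/2}\sum_j\sqrt{n_j}\,\|\tH^{r/2}g_j\| .
\]
The supremum of the right side over the integers $n_j$ is $\|\tH^{r/2}F^{(K)}\|_F$.
\end{proof}

Projecting the error onto a band and applying Theorems~\ref{thm:upper} and~\ref{thm:gapfree}(a) gives bounds in terms of the spectrum of the target.

\begin{corollary}
Let $H$ be admissible and assume (F). For every target $F$ and every $\nu\in[0,1)$,
\[
\|F-F^{(K)}\|_F\ge E_{\le\nu}(F)^{1/2}-\Big(\frac2{(1-\nu^2)K}\Big)^{1/2}\|F^{(0)}\|_F .
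\]
If $H\ge0$, the coefficient of $\|F^{(0)}\|_F$ can be replaced by $C_1\max\{\nu,2^{-1/2}\}^K$.
\end{corollary}

\noindent{\bf Remark 3:} Consider $H_{gcn}$ on a cycle with $N$ vertices, an input of norm one, and a target of norm $1/2$ with a fixed fraction of its energy in the band $|\mu_i|\le1/2$. With the constant of \cite{Y}, the right side of \eqref{eq:Y4} is nonpositive as long as $\mu^K\ge1/2$, that is, up to a depth of order $N^2$. The corollary bounds the error away from zero beyond a depth that does not depend on $N$.

\section{Extremal Examples}\label{sec:ex}

This section proves the lower bounds in Theorem~\ref{thm:bern}. The filters necessarily depend on $K$, because \eqref{eq:Y3} forces exponential decay for any fixed admissible filter. We write $e_j$ for the coordinate vectors.

\subsection{Nonnegative filters with Frobenius-bounded weights}

On the complete graph, take $H=\mu I+(1-\mu)\mathbf 1\mathbf 1^\top/N$ with $\mu=\sqrt{K/(K+r)}$. Use one channel, input $e_1$ and all weights equal to $1$. Then $F^{(K)}=H^Ke_1$, and
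\[
\|\tH^{r/2}F^{(K)}\|^2=\Big(1-\frac1N\Big)\Big(\frac r{K+r}\Big)^r\Big(\frac K{K+r}\Big)^K .
\]
Letting $N\to\infty$ proves the lower bound in (i).

\subsection{Signed filters with Frobenius-bounded weights}\label{ex:signed}

We embed in a GCN the classical slow example for alternating projections, two lines meeting at a small angle. Fix $\mu\in(0,1)$, and let $\vartheta\in(0,\pi/2)$ satisfy $\sin^2\vartheta=1/(2K+1)$. On $N=n+2$ vertices, let $h_1=\mathbf 1/\sqrt N$, and let $q\perp h_1$ be the unit vector in the direction
\[
\Big(\sin\vartheta,\ \cos\vartheta,\ -\frac{\sin\vartheta+\cos\vartheta}{n}\,\mathbf 1_n\Big).
\]
Define the admissible filter
\[
H=h_1h_1^\top+\mu\,(I-h_1h_1^\top-qq^\top).
\]
This is a low-pass graph filter. Indeed, $L=NI-\mathbf 1\mathbf 1^\top+qq^\top$ is the Laplacian of a complete graph with edge weights in $[1/2,3/2]$. Its eigenvalues are $0$, $N$ and $N+1$, and $H$ is the polynomial in $L$ of degree at most two with responses $1$, $\mu$ and $0$.

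Use one channel, input $e_1$ and all weights equal to $1$. The signals $(x_1,x_2,x_3\mathbf 1_n/\sqrt n)$ form an isometric copy of $\RR^3$. It is invariant under $H$, and $\sigma$ acts on it coordinatewise. In these coordinates, $h_1\to e_3$ and $q\to(\sin\vartheta,\cos\vartheta,0)$ as $n\to\infty$. The limiting filter sends $e_1$ to $\mu(\cos^2\vartheta,-\sin\vartheta\cos\vartheta,0)$, which ReLU sends to $\mu\cos^2\vartheta\,e_1$. By continuity,
\[
\langle F^{(K)},q\rangle^2\longrightarrow\mu^{2K}\cos^{4K}\vartheta\,\sin^2\vartheta>\frac{\mu^{2K}}{e(2K+1)} .
\]
Since $\tH q=q$, the left side is at most $\|\tH^{r/2}F^{(K)}\|^2$ for every $r$. Letting $\mu\to1$ proves the lower bound in (ii).

For fixed $\mu$, the example also shows that Theorem~\ref{thm:upper} needs the hypothesis $H\ge0$. Under the hypotheses of \cite{Y} alone, the base $\mu$ in \eqref{eq:Y3} cannot be lowered uniformly in $H$, even for the energy in the kernel of the filter.

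\subsection{Spectrally bounded weights}\label{ex:three}

For $\epsilon,\mu\in(0,1)$, take the orthonormal basis
\[
h_1=\Big(\sqrt{\tfrac{1-\epsilon}2},\sqrt\epsilon,\sqrt{\tfrac{1-\epsilon}2}\Big),\qquad
h_2=\tfrac1{\sqrt2}(1,0,-1),\qquad
h_3=\Big(\sqrt{\tfrac\epsilon2},-\sqrt{1-\epsilon},\sqrt{\tfrac\epsilon2}\Big)
\]
and the admissible filter $H=h_1h_1^\top+\mu h_2h_2^\top$. Its entries are nonnegative exactly when $\mu\le1-\epsilon$. With $\delta=\sqrt{1-\epsilon}$, the input
\[
F^{(0)}=\tfrac12\big(h_1+\delta h_2,\ h_1-\delta h_2\big)
\]
has norm at most one, and $H^kF^{(0)}\ge0$ for all $k$. Use the weight $I_2$ in the first $K-1$ layers and $(1,-1)^\top/\sqrt2$ in the last. Then (S) holds and $F^{(K)}=\delta\mu^Ke_1/2$. Since $\tH h_3=h_3$,
\[
\|\tH^{r/2}F^{(K)}\|^2\ge E_3(F^{(K)})=\frac{\epsilon(1-\epsilon)\mu^{2K}}8 .
\]
Taking $\epsilon=1/(2K+2)$ and $\mu=1-\epsilon$ proves the lower bound in (iii). Taking $\epsilon=1/2$ and letting $\mu\to1$ proves it in (iv). In the latter case, the last layer raises $\mathcal E$ from at most $1-\mu^2$ to at least $\mu^{2K}/32$.

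\section{Conclusion and Discussion}\label{sec:concl}

The estimates of Yang et al.\ remain valid with the spectral norm in place of the Frobenius norm, so they do not use the full strength of their hypothesis. We have determined what that hypothesis yields, both at each frequency of a generic GCN filter and uniformly over all graphs. The results also bear on the choice of architecture.

\begin{enumerate}
\item \textbf{Activation.} With a nonnegative filter and condition (F), ReLU can sustain high-frequency energy beyond the linear rate only up to the order $(\mu^2/(1+\mu^2))^K$.
\item \textbf{Filter.} Negative entries allow energy of order $1/K$ in the kernel of the filter. Under (F), no symmetric filter of norm at most one allows more.
\item \textbf{Weights.} Passing from (F) to (S) also allows the order $1/K$. Among the four classes, a bound that decays with depth fails only when both relaxations are made.
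\end{enumerate}

Two finer questions remain open. For lumpable filters, Theorem~\ref{thm:upper} holds, but we have not determined at which frequencies it is sharp. For signed filters with a prescribed $\mu$ under (F), the worst-case energy in the kernel lies between $\mu^{2K}/(e(2K+1))$ and $\mu^{2K}$, and we do not know the exact factor in front of $\mu^{2K}$.

\end{document}
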